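\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bsupp}{\text{\rm b-supp}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{A sharp block RIP bound for weighted $\ell_2/\ell_1$ recovery under an arbitrary family of prior supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Ge proved that weighted $\ell_2/\ell_1$ minimization recovers a block sparse signal with the help of disjoint support estimates, provided the block RIP holds on all supports of a given size. We allow the prior information to be any family of admissible supports, and we assume the block RIP only on unions of $t$ of them. If the weights are matched to the minimizer, recovery is stable and robust whenever
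\[
\delta<\frac{t^t-(t-1)^{t-1}}{t^t+(t-1)^{t-1}},\qquad t=2,3,\ldots.
\]
As a bound valid for every prior, this is sharp for every $t$. Above it, no rule that selects a convex penalty from the current estimate succeeds. It is also the exact point at which the number of matrix--vector products needed by deterministic algorithms jumps from $O(\log M)$ to $\Omega(M)$, where $M$ is the number of blocks. We further show that the bound of Chen and Ge remains sufficient when it is imposed only on supports covered by a bounded number of admissible ones.
\end{abstract}

\section{Introduction}

The task in compressed sensing is to estimate $x\in\R^N$ from
\begin{equation}\label{model}
y=Ax+z,\qquad \|z\|_2\le\varepsilon,
\end{equation}
where $A\in\R^{n\times N}$ is known. Here $x$ is divided into blocks $x[1],\ldots,x[M]$ of lengths $\mathcal I=\{d_1,\ldots,d_M\}$. Its block support is $\bsupp(x)=\{i\in[M]:x[i]\ne0\}$. Following Eldar and Mishali \cite{EM}, the block restricted isometry constant $\delta_s^{\mathcal I}$ is the least $\delta$ such that
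\begin{equation}\label{rip}
(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2
\end{equation}
for all $v$ with at most $\lceil s\rceil$ nonzero blocks. Minimizing $\|u\|_{2,1}=\sum_i\|u[i]\|_2$ recovers all block $k$-sparse signals if $\delta^{\mathcal I}_{\tau k}<\sqrt{(\tau-1)/\tau}$, and this is sharp for $\tau\ge4/3$ \cite{CZ,CL}.

When something is known about the support, one chooses weights $\w\in[0,\infty)^M$ and solves
\begin{equation}\label{prog}
\min_{u\in\R^N}\ \|u\|_{\w}:=\sum_{i=1}^M\w_i\|u[i]\|_2\quad\text{subject to}\quad\|y-Au\|_2\le\varepsilon .
\end{equation}
Building on \cite{FMSY,NSW}, Chen and Ge \cite{CG} gave a block RIP condition for \eqref{prog} with $L$ disjoint support estimates (Theorem \ref{thm:CG} below). Later papers treat weighted $\ell_p$ penalties and lower orders \cite{GCN1,GCN2,GCN3}. In these results $A$ must be nearly isometric on every support of a given size, including supports that the prior rules out. We work with a more general prior and a more local hypothesis, in the spirit of \cite{BD,BCDH}.

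\begin{defi}
A \emph{prior} is a family $\F$ of subsets of $[M]$ that contains all singletons and is closed under taking subsets. Let $\F_t$ consist of the unions of $t$ members of $\F$. The constant $\delta_t^{\F}$ is the least $\delta$ such that \eqref{rip} holds whenever $\bsupp(v)\in\F_t$.
\end{defi}

Disjoint estimates $\widetilde T_1,\ldots,\widetilde T_L$, with $\widetilde T_0$ the set of remaining blocks, give the prior $\{T:|T\cap\widetilde T_j|\le k_j,\ 0\le j\le L\}$, where $k_j\ge1$. Overlapping estimates, lists of candidate supports and tree constraints are other examples. If all members of $\F$ have at most $k$ elements, then $\delta_t^{\F}\le\delta_{tk}^{\mathcal I}$.

For general priors, model-based CoSaMP succeeds if $\delta_4^{\F}\le0.1$ \cite{BCDH}, and iterative projection succeeds if $\delta_2^{\F}<1/5$ \cite{B}. Approximate projections are treated in \cite{HIS}. For disjoint estimates, known in this context as levels, hard thresholding has a guarantee with constant $1/\sqrt3$ at a higher order \cite{ABK}. Traonmilin and Gribonval \cite{TG} give an admissible constant for each model and each fixed regularizer. For weighted $\ell_2/\ell_1$ norms on $L$ levels it has order $L^{-1/2}$, and for the natural weights this decay is unavoidable (\cite{BH}, \cite[Remark 5.4]{ABK}).

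We therefore let the weights depend on the solution, as in reweighted minimization \cite{CWB,DDFG}. Suppose a set $W(u)$ of weight vectors is attached to each $u\in\R^N$. We call $\hat x$ a \emph{self-consistent solution} for $W$ if it solves \eqref{prog} for some $\w\in W(\hat x)$. For an integer $t\ge2$ put
\begin{equation}\label{threshold}
\kappa_t=\frac{t^t}{(t-1)^{t-1}},\qquad \delta_t^*=\frac{\kappa_t-1}{\kappa_t+1}.
\end{equation}
Thus $\delta^*_2=3/5$, $\delta^*_3=23/31\approx0.742$, $\delta^*_4=229/283\approx0.809$, and $1-\delta_t^*\sim2/(\mathrm et)$.

We construct a rule $W$, not depending on $A$, whose self-consistent solutions give stable and robust recovery for every prior once $\delta_t^{\F}<\delta_t^*$ (Theorem \ref{thm:main}). Under the same condition, an iteration with these weights halves its error bound using $O(\log M)$ products with $A$ and $A^\top$ (Theorem \ref{thm:alg}). Neither statement holds for any larger constant, whatever the rule or the deterministic algorithm (Theorem \ref{thm:sharp}). Finally, Theorem \ref{thm:local} keeps the numerical bound of \cite{CG} while imposing it on fewer supports. It has the theorem of \cite{CG}, with different error constants, as a limiting case.

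Section \ref{sec2} collects notation and lemmas. Section \ref{sec3} contains the recovery theorems and the lower bounds. Section \ref{sec4} concerns Gaussian matrices, Section \ref{sec5} gives the algorithm, and Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

For $S\subseteq[M]$, let $v[S]$ agree with $v$ on the blocks in $S$ and vanish elsewhere. We write $\|v\|_{2,\infty}=\max_i\|v[i]\|_2$ and $a_+=\max\{a,0\}$, and use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. By polarization, if \eqref{rip} holds for all vectors supported on $S$, then $|\langle a,(A^\top A-I)b\rangle|\le\delta\|a\|_2\|b\|_2$ for all $a,b$ supported on $S$.

Let $P\subseteq[0,1]^M$ be the convex hull of the indicator vectors $\one_T$, $T\in\F$. It contains $\one/M$, and $0\le\pi'\le\pi\in P$ implies $\pi'\in P$. Define
\[
\|v\|_{\F}^2=\min_{\pi\in P}\sum_i\frac{\|v[i]\|_2^2}{\pi_i},\qquad |g|_{\F}=\max_{T\in\F}\|g[T]\|_2 .
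\]
We also use $|\cdot|_\F$ for weight vectors, viewed as having blocks of length one. By joint convexity of the summands, $\|\cdot\|_\F$ is a norm. It is the latent group norm in variational form \cite{JOV,MMP}. Clearly $\|v\|_2\le\|v\|_\F$, with equality if $\bsupp(v)\in\F$. For $\delta\ge\delta_1^\F$ we have
\begin{equation}\label{dual}
\begin{gathered}
\sum_i\|g[i]\|_2\|v[i]\|_2\le|g|_\F\|v\|_\F,\\
|A^\top b|_\F\le\sqrt{1+\delta}\,\|b\|_2,\qquad \|Av\|_2\le\sqrt{1+\delta}\,\|v\|_\F .
\end{gathered}
\end{equation}
The first inequality follows from Cauchy--Schwarz and $\sum_i\pi_i\|g[i]\|_2^2\le|g|_\F^2$. The second follows from \eqref{rip}, and the third from the first two.

We recall two known results.

\begin{lem}[{\cite[Lemma 2.2]{CL}, after \cite{CZ}}]\label{lem:poly}
Let $c>0$ and let $s$ be a positive integer. If $\|v\|_{2,\infty}\le c$ and $\|v\|_{2,1}\le sc$, then $v$ is a convex combination of block $s$-sparse vectors $u$ with $\bsupp(u)\subseteq\bsupp(v)$ and $\|u\|_{2,\infty}\le c$.
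\end{lem}

Let $|T|=k$, let $\widetilde T_1,\ldots,\widetilde T_L$ be disjoint, and let $1=\omega_0\ge\omega_1\ge\cdots\ge\omega_L\ge0$. Let $\w^0$ equal $\omega_j$ on $\widetilde T_j$ and $1$ elsewhere. Put $U_j=\widetilde T_j\cup\cdots\cup\widetilde T_L$ and
\begin{equation}\label{ups}
\Upsilon_L=\omega_L+\sum_{j=1}^L(\omega_{j-1}-\omega_j)\sqrt{|T\triangle U_j|/k}.
\end{equation}
Set $d=1$ if all $\omega_j=1$. Otherwise let $dk$ be the largest of $k$, $|T\triangle U_1|$ and the numbers $|T\triangle U_j|$ with $\omega_{j-1}>\omega_j$. In this notation the theorem of Chen and Ge reads as follows.

\begin{thm}[{\cite[Theorem 3.1]{CG}}]\label{thm:CG}
Let $T$ index the $k$ largest blocks of $x$. If $\tau>d$ and
\begin{equation}\label{CGcond}
\delta_{\tau k}^{\mathcal I}<\sqrt{\frac{\tau-d}{\tau-d+\Upsilon_L^2}},
\end{equation}
then every solution of \eqref{prog} with $\w=\w^0$ satisfies $\|\hat x-x\|_2\le C_0\varepsilon+C_1\|x[T^c]\|_{\w^0}/\sqrt k$. The constants depend only on $\tau,d,\Upsilon_L$ and $\delta^{\mathcal I}_{\tau k}$.
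\end{thm}

We now introduce our weights.

\begin{defi}
Let $0<\eta\le1$ and $u\in\R^N$. The set $W_\eta(u)$ of \emph{balanced weights} consists of all $\w\in[0,\infty)^M$ such that
\begin{gather}
p:=\Big(\frac{\|u[i]\|_2}{\|u[i]\|_2+\w_i}\Big)_{i\in[M]}\in(1+\eta)P,\label{B1}\\
\sum_{i\in T}\w_i^2+\eta\sum_{i\in T'\setminus T}\w_i^2\le\|u[T^c]\|_{\w}\qquad\text{for all }T,T'\in\F.\label{B2}
\end{gather}
\end{defi}

For $\w\in W_\eta(u)$ and $T\in\F$ we always write $\beta=\|u[T^c]\|_\w^{1/2}$. Then
\begin{equation}\label{cons}
\sum_{i\in T}\w_i^2\le\beta^2,\qquad|\w|_\F\le\frac\beta{\sqrt\eta},\qquad
\|u[T^c]\|_\F^2\le2\big(\|u[T^c]\|_2^2+\beta^2\big).
\end{equation}
The first two bounds come from \eqref{B2}. For the third, take $\pi=p/(1+\eta)$ in the definition of the norm.

Call a rule $W$ \emph{regular} if its values are nonempty and convex, its graph is closed, and it is bounded on bounded sets.

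\begin{lem}\label{lem:weights}
The rule $W_\eta$ is regular. An element of $W_\eta(u)$ is obtained by solving the convex program
\begin{equation}\label{pprog}
\min_{p\in(1+\eta)P\cap[0,1]^M}\ \sum_{i\in\bsupp(u)}\|u[i]\|_2^2\Big(\frac1{p_i}+\log p_i\Big)
\end{equation}
and setting $\w_i=\|u[i]\|_2(1/p_i-1)$ on $\bsupp(u)$ and $\w_i=0$ elsewhere.
\end{lem}

\begin{proof}
The function $1/s+\log s$ is convex on $(0,1]$ and tends to $\infty$ at $0$. So a minimizer $p$ exists and is positive on $\bsupp(u)$. We may take $p_i=0$ elsewhere, and then \eqref{B1} holds. The negative gradient of the objective at $p$ has entries $c_i=\w_i^2+\w_i\|u[i]\|_2$. The point $p'=\one_T+\eta\one_{T'\setminus T}$ is feasible, so
\[
\sum_{i\in T}c_i+\eta\sum_{i\in T'\setminus T}c_i=\langle c,p'\rangle\le\langle c,p\rangle=\|u\|_\w .
\]
Subtracting $\|u[T]\|_\w$ gives \eqref{B2}.

Condition \eqref{B2} is convex in $\w$ and closed in $(u,\w)$. The same is true of \eqref{B1}, because each $p_i$ is convex in $\w$ and lower semicontinuous in $(u,\w)$, while $P$ is compact and closed downwards. Finally, \eqref{B2} with $T=\emptyset$ and singletons $T'$ gives $\eta\|\w\|_\infty\le\|u\|_{2,1}$.
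\end{proof}

\begin{lem}\label{lem:exist}
Let $W$ be regular. Suppose that $\|u-x\|_2\le\mathcal E$ whenever
\begin{equation}\label{desc}
\|y-Au\|_2\le\varepsilon,\qquad\w\in W(u),\qquad\|u\|_\w\le\|x\|_\w .
\end{equation}
Then self-consistent solutions exist, and all of them lie within distance $\mathcal E$ of $x$.
\end{lem}

\begin{proof}
Since $x$ is feasible for \eqref{prog}, every self-consistent solution satisfies \eqref{desc}. For existence, let $K$ be the set of feasible $u$ with $\|u-x\|_2\le\mathcal E+1$, and let $Q\subset[0,\infty)^M$ be a compact box containing $W(K)$. By Kakutani's theorem, the map $(u,\w)\mapsto(\arg\min_K\|\cdot\|_\w)\times W(u)$ has a fixed point in $K\times Q$. It satisfies \eqref{desc}, so the constraint $\|u-x\|_2\le\mathcal E+1$ is inactive there. By convexity $u$ solves \eqref{prog}.
\end{proof}

Next we describe a random sparsification, a variant of Maurey's empirical method \cite{Pi}. Fix $T\in\F$, $\pi\in P$ and an integer $r\ge1$. Let $T_1,\ldots,T_r$ be independent, identically distributed members of $\F$ with $\Pr(i\in T_l)=\pi_i$. Put $S=T\cup T_1\cup\cdots\cup T_r\in\F_{r+1}$ and $q_i=\Pr(i\notin S)$. Thus $q_i=0$ on $T$ and $q_i=(1-\pi_i)^r$ off $T$. If $q_i<1$ on $\bsupp(v)$, define $\tilde v[i]=v[i]/(1-q_i)$ for $i\in S\cap\bsupp(v)$, and $\tilde v[i]=0$ otherwise. Then $\E\tilde v=v$, $\E\|\tilde v[i]\|_2=\|v[i]\|_2$, and
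\begin{equation}\label{moments}
\E\|\tilde v\|_2^2=\sum_i\frac{\|v[i]\|_2^2}{1-q_i},\qquad
\Var\tilde v:=\E\|\tilde v-v\|_2^2=\sum_i\frac{q_i\|v[i]\|_2^2}{1-q_i}.
\end{equation}
The vector $\tilde v-v$ is not sparse. However, resampling as in the Efron--Stein inequality \cite{ES} shows that its covariance involves only $\F_2$.

\begin{lem}\label{lem:cov}
Suppose that $|\langle v,Bv'\rangle|\le\lambda\|v\|_2\|v'\|_2$ whenever $v,v'$ are supported on a common member of $\F_2$. If $\tilde a$ and $\tilde h$ are formed with the same $S$, then
\[
\big|\E\langle\tilde a-a,B(\tilde h-h)\rangle\big|\le\lambda\sqrt{\Var\tilde a\,\Var\tilde h}.
\]
\end{lem}

\begin{proof}
Let $a_l$ and $h_l$ be the conditional expectations of $\tilde a$ and $\tilde h$ given $T_1,\ldots,T_l$. Define $a_l',h_l'$ in the same way, with $T_l$ replaced by an independent copy $T_l'$. Given $T_1,\ldots,T_{l-1}$, the pairs $(a_l,h_l)$ and $(a_l',h_l')$ are independent and identically distributed with mean $(a_{l-1},h_{l-1})$. Orthogonality of martingale increments therefore gives, for every matrix $B$,
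\[
\E\langle\tilde a-a,B(\tilde h-h)\rangle=\frac12\sum_{l=1}^r\E\langle a_l-a_l',B(h_l-h_l')\rangle .
\]
Block $i$ of $a_l$ or $h_l$ depends on $T_l$ only through whether $i\in T_l$. Hence both differences are supported on $T_l\cup T_l'\in\F_2$. Apply the hypothesis and then Cauchy--Schwarz. The same identity with $B=I$ shows that $\frac12\sum_l\E\|a_l-a_l'\|_2^2=\Var\tilde a$, and likewise for $h$.
\end{proof}

The constant \eqref{threshold} comes from the following scalar inequality. Put
\[
q_*=(1-1/t)^{t-1}\le\tfrac12,\qquad \mu=\frac{1-q_*}{\delta_t^*}-q_*>1-2q_*\ge0,
\]
and, for $0\le q<1$,
\[
\varphi(q)=\frac{\mu(1-q)}{\mu+q}\in(0,1],\qquad\psi(q)=\frac{1+\mu q}{1-q}\ge1 .
\]

\begin{lem}\label{lem:scalar}
If $0<s\le1$ and $q=(1-s)^{t-1}$, then
\[
(\delta_t^*)^2\big(\psi(q)-1\big)+1-\varphi(q)\le\frac{1-(\delta_t^*)^2}{s}.
\]
\end{lem}

\begin{proof}
The case $q=0$ is trivial. Let $0<q<1$, $c=\delta_t^*$ and $\zeta=(q-q_*)^2/(1-q_*)^2<1$. We have $sq=f(q)$, where $f(q)=q-q^{t/(t-1)}$. This function satisfies $f(q_*)=1/\kappa_t$, $f'(q_*)=0$, $f(1)=0$, and $f'''\ge0$ on $(0,1]$. Its quadratic Hermite interpolant at $q_*,q_*,1$ is $(1-\zeta)/\kappa_t$. The remainder has the form $f'''(\xi)(q-q_*)^2(q-1)/6\le0$. Thus
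\begin{equation}\label{herm}
sq\le(1-\zeta)/\kappa_t .
\end{equation}
Since $c(\mu+q)-(1-q)=(1+c)(q-q_*)$, the left side of the claim equals
\[
(1+\mu)q\Big(\frac{c^2}{1-q}+\frac1{\mu+q}\Big)=(1+c)^2q\Big(1+\frac{(q-q_*)^2}{(1-q)(\mu+q)}\Big).
\]
Moreover $(1-q)(\mu+q)\ge(1-q)(1-2q_*+q)=(1-q_*)^2(1-\zeta)$. By \eqref{herm}, the left side is therefore at most
\[
\frac{(1+c)^2q}{1-\zeta}\le\frac{(1+c)^2}{\kappa_ts}=\frac{1-c^2}{s}.\qedhere
\]
\end{proof}

Given $0\le\delta<\delta_t^*$, choose $\eta\in(0,1]$ with $(1+\eta)(1-(\delta_t^*)^2)<1-\delta^2$, and put
\begin{equation}\label{eta}
\bar\delta=\sqrt{1-(1+\eta)\big(1-(\delta_t^*)^2\big)},\qquad\Delta=\bar\delta-\delta\in(0,1).
\end{equation}
The next lemma is the central estimate. The arguments of \cite{CZ,TG,CG} sparsify the error and test it against a fixed sparse vector. We use a dense test vector and sparsify both with the same random set. Lemma \ref{lem:cov} controls the resulting correlation.

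\begin{lem}\label{lem:key}
Let $\delta_t^\F\le\delta<\delta_t^*$, $\w\in W_\eta(u)$ and $T\in\F$. Every $h$ with $h[T^c]=u[T^c]$ satisfies
\[
\Delta\|h\|_2\le\sqrt{1+\delta}\,\|Ah\|_2+\big(\beta-\|h[T]\|_2\big)_+ .
\]
\end{lem}

\begin{proof}
Assume $h\ne0$. Sparsify with $r=t-1$ and $\pi=p/(1+\eta)$, where $p$ is given by \eqref{B1}. Then $q_i<1$ on $\bsupp(h)$, and all indices below belong to this set. Define $a$, with the same block support as $h$, and numbers $U,V>0$ by
\[
a[i]=\varphi(q_i)h[i],\qquad U^2=\sum_i\varphi(q_i)\|h[i]\|_2^2,\qquad V^2=\sum_i\psi(q_i)\|h[i]\|_2^2 .
\]
Then $\langle a,h\rangle=U^2$, $U\ge\|h[T]\|_2$ and $V\ge\|h\|_2$. By \eqref{moments},
\[
\E\|\tilde a\|_2^2+\mu^{-1}\Var\tilde a=U^2,\qquad\E\|\tilde h\|_2^2+\mu\Var\tilde h=V^2 .
\]
Let $B=A^\top A-I$. Both $\tilde a$ and $\tilde h$ are supported on $S\in\F_t$, and $\F_2\subseteq\F_t$. Lemma \ref{lem:cov} and Cauchy--Schwarz give
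\begin{align*}
|\langle a,Bh\rangle|&=\big|\E\langle\tilde a,B\tilde h\rangle-\E\langle\tilde a-a,B(\tilde h-h)\rangle\big|\\
&\le\delta\sqrt{\E\|\tilde a\|_2^2\,\E\|\tilde h\|_2^2}+\delta\sqrt{\Var\tilde a\,\Var\tilde h}\ \le\ \delta UV .
\end{align*}
Also $\|Aa\|_2^2\le\E\|A\tilde a\|_2^2\le(1+\delta)U^2$. Since $U^2=\langle Aa,Ah\rangle-\langle a,Bh\rangle$, we obtain
\begin{equation}\label{UV}
U\le\delta V+\sqrt{1+\delta}\,\|Ah\|_2 .
\end{equation}

For $i\notin T$, apply Lemma \ref{lem:scalar} with $s=\pi_i$. Since $\bar\delta\le\delta_t^*$, it gives
\[
\bar\delta^2\psi(q_i)-\varphi(q_i)\le(1-\bar\delta^2)(1/p_i-1).
\]
For $i\in T$ the left side equals $-(1-\bar\delta^2)$. Multiply by $\|h[i]\|_2^2$ and sum, noting that $(1/p_i-1)\|h[i]\|_2^2=\w_i\|u[i]\|_2$ off $T$. With $b=(\beta-\|h[T]\|_2)_+$ this yields
\[
\bar\delta^2V^2-U^2\le(1-\bar\delta^2)\big(\beta^2-\|h[T]\|_2^2\big)\le2Ub+b^2 .
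\]
Hence $\bar\delta V\le U+b$. Combining this with \eqref{UV} proves the lemma.
\end{proof}

\section{Main results}\label{sec3}

We begin with the recovery guarantee. The signal is arbitrary, and the constants do not depend on the prior or on the dimensions.

\begin{thm}\label{thm:main}
Consider the model \eqref{model}. Let $\F$ be any prior and $t\ge2$ an integer. Suppose that
\begin{equation}\label{cond}
\delta_t^\F\le\delta<\delta_t^*=\frac{t^t-(t-1)^{t-1}}{t^t+(t-1)^{t-1}},
\end{equation}
and take $\eta,\Delta$ as in \eqref{eta}. Then \eqref{prog} has a self-consistent solution for $W_\eta$. Every such solution satisfies
\begin{equation}\label{bound}
\|\hat x-x\|_2\le2D_0\varepsilon+D_1\min_{T\in\F}\|x[T^c]\|_\F,
\end{equation}
where
\[
D_0=\frac{\sqrt{1+\delta}}{\Delta},\qquad D_1=1+\frac{1+\delta+\eta^{-1/2}}{\Delta}.
\]
In particular, if $\varepsilon=0$ and $\bsupp(x)\in\F$, then $x$ is the only self-consistent solution.
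\end{thm}

\begin{proof}
Let $T$ attain the minimum in \eqref{bound}, and put $\sigma=\|x[T^c]\|_\F$. Let $u,\w$ satisfy \eqref{desc}, and put $h=u-x[T]$. From $\|u\|_\w\le\|x\|_\w$, \eqref{dual} and \eqref{cons},
\[
\beta^2\le\|h[T]\|_\w+\|x[T^c]\|_\w\le\beta\|h[T]\|_2+\beta\sigma/\sqrt\eta .
\]
Thus $(\beta-\|h[T]\|_2)_+\le\sigma/\sqrt\eta$. Also $\|Ah\|_2\le2\varepsilon+\sqrt{1+\delta}\,\sigma$ by \eqref{dual}. Lemma \ref{lem:key} gives
\[
\Delta\|h\|_2\le2\sqrt{1+\delta}\,\varepsilon+(1+\delta+\eta^{-1/2})\sigma .
\]
Since $\|u-x\|_2\le\|h\|_2+\sigma$, Lemmas \ref{lem:weights} and \ref{lem:exist} complete the proof.
\end{proof}

\begin{rmk}\label{rmk:compare}\rm
Condition \eqref{cond} can improve on \eqref{CGcond} even when the RIP is assumed on all supports. Take the parameters plotted in \cite{CG}: order $5k$, and estimates of common accuracy $\alpha\in[1/2,1)$ whose union $\widetilde T$ has $k$ elements. Here accuracy means $|T\cap\widetilde T_j|/|\widetilde T_j|$. For all weights, $\Upsilon_L^2\ge2-2\alpha$. For the prior $\F=\{S:|S\setminus\widetilde T|\le(1-\alpha)k\}$ and $t=\lfloor4/(1-\alpha)\rfloor$, we have $\delta_t^\F\le\delta_{5k}^{\mathcal I}$. The resulting bounds on $\delta_{5k}^{\mathcal I}$ are
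\[
\begin{array}{l|ccc}
\alpha&0.5&0.7&0.9\\\hline
\text{Theorem \ref{thm:CG}, best weights}&0.894&0.933&0.976\\
\text{Theorem \ref{thm:main}}&0.906&0.943&0.982
\end{array}
\]
The comparison does not always go this way. For plain block sparsity, $\delta^*_2=3/5$ is below $1/\sqrt2$. Our decoder also uses $\F$, and the two theorems measure the tail of $x$ in different norms. Theorem \ref{thm:local} below covers the whole range of \eqref{CGcond}.
\end{rmk}

We next show that $\delta_t^*$ cannot be increased. The matrices are multiples of projections, as in \cite{DG,CZ}. Part (b) uses the resisting oracle technique of \cite{NY}.

\begin{thm}\label{thm:sharp}
Let $t\ge2$ be an integer, $\delta_t^*<\delta<1$ and $C>0$. There are $c,\xi>0$ such that, for all large $M$ and all block lengths, there exist a prior $\F$ and a vector $e\in\R^N$ with the following properties.
\begin{enumerate}
\item[\rm(a)] For every convex $\mathcal R:\R^N\to\R$, there are $A$ with $\delta_t^\F\le\delta$ and $x\ne e$ with $\bsupp(x)\in\F$ such that $e$ minimizes $\mathcal R$ on $\{u:Au=Ax\}$.
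\item[\rm(b)] Let $\varepsilon=\xi\sqrt{2M}$. Consider any deterministic algorithm that is given $\F,y,\varepsilon$ and accesses $A$ only through at most $cM$ products with $A$ or $A^\top$. There is an instance of \eqref{model} with $\delta_t^\F\le\delta$, $\bsupp(x)\in\F$ and $\|x\|_2\le t\sqrt M$ on which its output satisfies $\|\hat x-x\|_2>C\varepsilon$.
\end{enumerate}
\end{thm}

Suppose a rule attaches a convex penalty $\mathcal R_u$ to each $u$, using only $u$ and $\F$. Part (a), applied to $\mathcal R_e$, shows that the rule has a false self-consistent solution for noiseless data.

\begin{proof}
Fix $e$ with $\|e[i]\|_2=1$ for all $i$. Form sets $T_1,\ldots,T_M$ by putting each index in each set independently with probability $1/t$. Put
\[
h_j=e-t\,e[T_j],\qquad H=\sum_{j=1}^Mh_jh_j^\top .
\]
Each $h_j[i]$ is $e[i]$ times a coefficient in $\{1,1-t\}$ of mean $0$ and variance $t-1$. So the Frobenius norm of $H$ satisfies $\E\|H\|_F^2=\sum_{j,l}\E\langle h_j,h_l\rangle^2\le2t^4M^3$. By Markov's inequality, Hoeffding's inequality and a union bound, for large $M$ we can fix the sets so that:
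\begin{itemize}
\item $\|H\|_F\le2t^2M^{3/2}$;
\item every index lies in at least $M/(2t)$ of the sets;
\item $\|h_j\|_2^2\le(t-1)M+M^{2/3}$ for every $j$;
\item every union of $t$ of the sets misses at least $(1-1/t)^tM-M^{2/3}$ indices.
\end{itemize}
Let $\F$ consist of all subsets of the $T_j$. Every block of $h_j$ has norm at least $1$. Hence, uniformly in $j$ and $S\in\F_t$,
\[
\frac{\|h_j[S^c]\|_2^2}{\|h_j\|_2^2}\ge\frac{(1-1/t)^t}{t-1}-o(1)=\frac1{\kappa_t}-o(1).
\]
Now $1/\kappa_t>(1-\delta)/(1+\delta)$ and $\|h_j\|_2\ge\sqrt M$. So we can choose $0<\xi\le1/(2+2C)$, independently of $M$, such that for large $M$ the condition
\begin{equation}\label{near}
\|h-h_j\|_2\le\xi\sqrt M\quad\text{for some }j
\end{equation}
implies $\|h[S^c]\|_2^2\ge\frac{1-\delta}{1+\delta}\|h\|_2^2>0$ for all $S\in\F_t$. For such $h$ put
\[
A_h=\sqrt{1+\delta}\,\big(I-hh^\top/\|h\|_2^2\big).
\]
If $v$ is supported on $S\in\F_t$, then
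\[
(1+\delta)\|v\|_2^2\ge\|A_hv\|_2^2\ge(1+\delta)\Big(1-\frac{\|h[S]\|_2^2}{\|h\|_2^2}\Big)\|v\|_2^2\ge(1-\delta)\|v\|_2^2 .
\]
Thus $A_h$ has $\delta_t^\F\le\delta$, and its kernel is $\R h$.

(a) Let $g$ be a subgradient of $\mathcal R$ at $e$. If $g=0$, take $j=1$ and $h=h_1$. Otherwise
\[
\sum_j\langle g,h_j\rangle^2\le2t^2M^{3/2}\|g\|_2^2\le4t^3\sqrt M\sum_j\|g[T_j]\|_2^2 .
\]
So some $j$ has $g[T_j]\ne0$ and $\langle g,h_j\rangle^2\le4t^3\sqrt M\|g[T_j]\|_2^2$. Take
\[
h=h_j-\frac{\langle g,h_j\rangle}{\|g[T_j]\|_2^2}\,g[T_j].
\]
In both cases $\langle g,h\rangle=0$ and $\|h-h_j\|_2^2\le4t^3\sqrt M$, so \eqref{near} holds for large $M$. Let $A=A_h$ and $x=e-h$. Then $x$ is supported on $T_j$, and the feasible set is $e+\R h$. On it, $\mathcal R(e+sh)\ge\mathcal R(e)+s\langle g,h\rangle=\mathcal R(e)$.

(b) Put $c=\xi^4/(8t^4)$. Give the algorithm $y=\sqrt{1+\delta}\,e$, and answer each query $v$ with $\sqrt{1+\delta}\,v$. Let $\Pi$ be the orthogonal projection onto the span $Z$ of $e$, the queries and the output $\hat x$. For large $M$ we have $\dim Z\le2cM$, and so
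\[
\frac1M\sum_j\|\Pi h_j\|_2^2=\frac{\operatorname{tr}(\Pi H)}M\le\frac{\sqrt{\dim Z}\,\|H\|_F}{M}\le\xi^2M .
\]
Choose $j$ with $\|\Pi h_j\|_2\le\xi\sqrt M$. Put $h=h_j-\Pi h_j$, $A=A_h$ and $x=e-h_j=t\,e[T_j]$. The symmetric matrix $A$ acts on $Z$ as $\sqrt{1+\delta}\,I$, so all the answers were correct for $A$. Also $\|y-Ax\|_2=\sqrt{1+\delta}\,\|\Pi h_j\|_2\le\varepsilon$. Finally $\hat x-x\in h+Z$ and $h\perp Z$, whence
\[
\|\hat x-x\|_2\ge\|h\|_2\ge(1-\xi)\sqrt M>C\varepsilon.\qedhere
\]
\end{proof}

We return to the bound \eqref{CGcond}. A small correction of $\w^0$ allows it to be imposed only on supports compatible with the prior. Let $\overline W(u)$ be the set of $\bar\w\in[0,\infty)^M$ such that
\begin{equation}\label{Wbar}
|\bar\w|_\F\le1,\qquad\|u[T^c]\|_{\bar\w}\ge\tfrac1{\sqrt2}\|u[T^c]\|_\F-\|u[T^c]\|_2\quad\text{for all }T\in\F .
\end{equation}
This set is nonempty. Indeed, take $\w\in W_1(u)$ and $\bar\w=\w/|\w|_\F$, or $\bar\w=0$ if $\w=0$. By \eqref{cons}, $\|u[T^c]\|_{\bar\w}\ge\beta$, and $\beta$ is at least the right side of \eqref{Wbar}. The remaining requirements for regularity are clear from \eqref{Wbar}.

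\begin{thm}\label{thm:local}
Let $\F$ be a prior whose members have at most $k$ elements, and let $T\in\F$ with $|T|=k$. Define $\w^0,\Upsilon_L,d$ as in Section \ref{sec2}. Let $\tau>d$ and
\[
0\le\delta<\sqrt{\frac{\tau-d}{\tau-d+\Upsilon_L^2}} .
\]
Put $m=\lceil\tau k\rceil-dk$, $\varrho=\delta/\sqrt{1-\delta^2}$ and $\chi=\Upsilon_L\sqrt{k/m}$, so that $\varrho\chi<1$. Put
\[
E_0=\frac{(1+\chi)\sqrt{1+\delta}}{(1-\delta)(1-\varrho\chi)},\qquad E_1=\frac{1+\varrho}{(1-\varrho\chi)\sqrt m}.
\]
Fix an integer $r>18E_0^2$ and let $\nu=3E_0/\sqrt r$. Assume \eqref{rip} only for those $v$ whose block support has at most $\lceil\tau k\rceil$ elements and belongs to $\F_{r+1}$. Then, for the model \eqref{model}, the rule $W(u)=\w^0+(\nu/E_1)\overline W(u)$ has self-consistent solutions, and each satisfies
\[
\|\hat x-x\|_2\le\frac{2E_0\varepsilon+2E_1\|x[T^c]\|_{\w^0}+3\nu\|x[T^c]\|_\F}{1-\sqrt2\,\nu}.
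\]
\end{thm}

\begin{proof}
Write $\ell(v)=\|v[T^c]\|_{\w^0}-\|v[T]\|_{\w^0}$, which may be negative.

\emph{Step 1.} We show that
\begin{equation}\label{nsp}
\|v\|_2\le E_0\|Av\|_2+E_1\ell(v)\qquad\text{if }\bsupp(v)\in\F_{r+1}.
\end{equation}
This is the argument of \cite{CZ,CG}, arranged to be linear in $\ell$. Let $G$ index the $dk$ largest blocks of $v$, and put $b=\|v[G^c]\|_{2,1}/\sqrt m$. Form $G'$ by adding to $G$ the blocks of norm greater than $b/\sqrt m$. If $m'$ blocks are added, then $m'<m$ and $\|v[G'^c]\|_{2,1}\le(m-m')b/\sqrt m$. By Lemma \ref{lem:poly} (or trivially if $b=0$), $v[G'^c]$ is a convex combination of block $(m-m')$-sparse vectors $u_l$, supported within its support, with $\|u_l\|_2\le b$.

Put $a=\|v[G']\|_2$. Then $\|v\|_2\le a+b$. The RIP assumption applies on the support of each $v[G']+u_l$, so
\[
a^2-\delta a\sqrt{a^2+b^2}\le\langle Av[G'],Av\rangle\le\sqrt{1+\delta}\,a\|Av\|_2 .
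\]
As a function of $a$, the quantity $a-\delta\sqrt{a^2+b^2}$ vanishes at $\varrho b$ and has slope at least $1-\delta$. Therefore
\begin{equation}\label{ab}
a\le\varrho b+\frac{\sqrt{1+\delta}}{1-\delta}\|Av\|_2 .
\end{equation}
Comparing the coefficients of each $\|v[i]\|_2$ gives the identity
\[
\|v[T^c]\|_{2,1}=\ell(v)+\omega_L\|v[T]\|_{2,1}+\sum_{j=1}^L(\omega_{j-1}-\omega_j)\|v[T\triangle U_j]\|_{2,1}.
\]
The set $T$, and each $T\triangle U_j$ with a nonzero coefficient, has at most $dk$ elements. So the right side is at most $\ell(v)+\Upsilon_L\sqrt k\,a$. The left side is at least $b\sqrt m$. Thus $b\le\chi a+\ell(v)/\sqrt m$, and \eqref{ab} gives
\[
(1-\varrho\chi)b\le\frac{\chi\sqrt{1+\delta}}{1-\delta}\|Av\|_2+\frac{\ell(v)}{\sqrt m}.
\]
Substituting this and \eqref{ab} into $\|v\|_2\le a+b$ proves \eqref{nsp}.

\emph{Step 2.} We extend \eqref{nsp} to all vectors by averaging; compare the transfer principle of \cite{O}. Given $h$, sparsify with $T$, $r$ and a point $\pi$ attaining $\|h[T^c]\|_\F$. Since $(1-\pi_i)^r(1+r\pi_i)\le1$, we have $q_i/(1-q_i)\le1/(r\pi_i)$ off $T$. Hence $\Var\tilde h\le\|h[T^c]\|_\F^2/r$.

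A vector $v$ supported on a member of $\F_2$ is a sum of two orthogonal vectors supported on members of $\F$, so $\|Av\|_2\le2\|v\|_2$. Lemma \ref{lem:cov} with $B=A^\top A$ gives $\E\|A(\tilde h-h)\|_2^2\le4\Var\tilde h$. Apply \eqref{nsp} to $\tilde h$ and take expectations. As $\|h\|_2\le\E\|\tilde h\|_2$ and $\E\ell(\tilde h)=\ell(h)$, we get
\begin{equation}\label{avg}
\|h\|_2\le E_0\|Ah\|_2+\frac\nu{\sqrt2}\|h[T^c]\|_\F+E_1\ell(h).
\end{equation}

\emph{Step 3.} Let $u$ be feasible for \eqref{prog}, $h=u-x$ and $\sigma=\|x[T^c]\|_\F$. Let $\w=\w^0+(\nu/E_1)\bar\w$ with $\bar\w\in\overline W(u)$. The triangle inequality, \eqref{dual} and \eqref{Wbar} give
\begin{align*}
\|u\|_{\w^0}-\|x\|_{\w^0}&\ge\ell(h)-2\|x[T^c]\|_{\w^0},\\
\|u\|_{\bar\w}-\|x\|_{\bar\w}&\ge\tfrac1{\sqrt2}\|u[T^c]\|_\F-\|u[T^c]\|_2-\|h[T]\|_2-\sigma\\
&\ge\tfrac1{\sqrt2}\|h[T^c]\|_\F-\sqrt2\|h\|_2-3\sigma .
\end{align*}
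Inserting these in \eqref{avg} yields
\begin{equation}\label{last}
(1-\sqrt2\nu)\|h\|_2\le2E_0\varepsilon+2E_1\|x[T^c]\|_{\w^0}+3\nu\sigma+E_1\big(\|u\|_\w-\|x\|_\w\big).
\end{equation}
The theorem now follows from Lemma \ref{lem:exist}.
\end{proof}

\begin{rmk}\rm
Since $\chi\le\Upsilon_L/\sqrt{\tau-d}$, the integer $r$ can be chosen in terms of $\delta,\tau-d,\Upsilon_L$ alone. If \eqref{CGcond} holds, the hypothesis of Theorem \ref{thm:local} holds for every $r>18E_0^2$. Letting $r\to\infty$ in \eqref{last} then gives Theorem \ref{thm:CG}, with different values of $C_0$ and $C_1$.
\end{rmk}

\section{Random matrices}\label{sec4}

We record the number of Gaussian measurements that \eqref{cond} requires. Its order is the usual one for unions of subspaces \cite{BD}.

\begin{pro}
Suppose $\F$ has $K$ maximal members, each covering at most $D$ coordinates. Let $A$ have independent $\mathcal N(0,1/n)$ entries, and let $0<\xi<1$. If $n\ge64\big(D+\log(2K^2/\xi)\big)$, then $\delta_2^\F\le9/16<\delta_2^*$ with probability at least $1-\xi$.
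\end{pro}

\begin{proof}
By \cite[Theorem II.13]{DS}, the singular values of a fixed submatrix with at most $2D\le n$ columns lie within $(\sqrt{2D}+s)/\sqrt n$ of $1$, except with probability $2\exp(-s^2/2)$. Take $s^2=2\log(2K^2/\xi)$, so that this deviation is at most $1/4$. A union bound over pairs of maximal members finishes the proof.
\end{proof}

For example, let all blocks have length $\hat d$, and suppose an estimate with $k$ blocks misses at most $k_0\ge1$ blocks of the support. Then $O((k+k_0)\hat d+k_0\log M)$ measurements suffice. By the usual packing argument, keeping $\delta_k^{\mathcal I}$ bounded away from $1$ requires $\Omega(k\log(M/k))$ measurements, however accurate the estimate is.

\section{An iterative algorithm}\label{sec5}

Lemma \ref{lem:exist} is not constructive. We now reach the accuracy of \eqref{bound}, up to constants, by a restarted first-order method. Restarts of this kind were used for sparse recovery in \cite{ANW}. Assume \eqref{cond} and put
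\[
\Lambda=\frac{36}{\Delta^2},\quad\gamma=\frac1{4\Lambda(5\Lambda+\eta^{-1/2})},\quad\theta=\frac1{\log_2(4M)},\quad J=\Big\lceil\frac{256}{\gamma^2\theta}\Big\rceil .
\]
Given $u$, compute $\w\in W_\eta(u)$ from \eqref{pprog}. Let $s[i]=\w_iu[i]/\|u[i]\|_2$, with $s[i]=0$ if $u[i]=0$, and set
\[
g(u)=\Lambda A^\top(Au-y)+s,\qquad\bar g(u)=g(u)/|g(u)|_\F ,
\]
with $\bar g(u)=0$ if $g(u)=0$. Define also
\[
\Psi(v)=\inf\Big\{\sum_i\pi_i^{\theta-1}\|v[i]\|_2^2:\ \pi\in P,\ \pi_i>0\text{ for all }i\Big\}.
\]

\noindent\textbf{Input:} $y$, $\F$, $t$, $\delta$, and a number $R>0$ with $R\ge\|x\|_2$.

\noindent\textbf{Step 1:} Set $x^{(0)}=0$.

\noindent\textbf{Step 2:} For $m=0,1,\ldots$, put $R_m=2^{-m}R$ and $\lambda_m=2\sqrt{J/\theta}/R_m$. Compute
\[
v_l=\mathop{\arg\min}_{\|v\|_\F\le R_m}\Big\{\lambda_m\Psi(v)+\sum_{j<l}\langle\bar g(x^{(m)}+v_j),v\rangle\Big\},\qquad l=1,\ldots,J,
\]
and set $x^{(m+1)}=x^{(m)}+\frac1J\sum_lv_l$.

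\noindent\textbf{Output:} the last iterate.

\medskip
The noise level is not an input. The convex subproblems involve $P$ but not $A$. We assume they are solved exactly; their cost depends on the prior. For disjoint estimates, $P$ is the cube $[0,1]^M$ cut by $L+1$ linear inequalities.

\begin{thm}\label{thm:alg}
Under \eqref{cond}, computing $x^{(m)}$ takes at most $2Jm=O(m\log(4M))$ products with $A$ or $A^\top$, and
\[
\|x^{(m)}-x\|_2\le2^{-m}R+C\Big(\|z\|_2+\min_{T\in\F}\|x[T^c]\|_\F\Big).
\]
Both $C$ and the implied constant depend only on $t,\delta,\eta$.
\end{thm}

\begin{proof}
The count is immediate. Fix $T\in\F$ and put $z'=y-Ax[T]$.

\emph{Step 1.} We claim that for every $u$, with $h=u-x[T]$,
\begin{equation}\label{angle}
\langle\bar g(u),h\rangle\ge\gamma\|h\|_\F-4\Lambda\|z'\|_2 .
\end{equation}
If $\|h\|_\F\le2\Lambda\|z'\|_2$, this follows from \eqref{dual}, so assume the contrary. Put $Y=\|h\|_2+\beta$ and $b=(\beta-\|h[T]\|_2)_+$. By \eqref{cons} and Cauchy--Schwarz,
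\[
\|h\|_\F\le\|h[T]\|_2+\sqrt{2(\|h[T^c]\|_2^2+\beta^2)}\le2Y,
\]
and hence $Y>\Lambda\|z'\|_2$. Again by \eqref{cons},
\begin{equation}\label{inner}
\langle g(u),h\rangle\ge\frac\Lambda2\|Ah\|_2^2+\beta\big(\beta-\|h[T]\|_2\big)-\frac\Lambda2\|z'\|_2^2 .
\end{equation}
Lemma \ref{lem:key} gives $\Delta Y\le2\Delta\|h\|_2+b\le3(\|Ah\|_2+b)$. So $\|Ah\|_2\ge Y/\sqrt\Lambda$ or $b\ge Y/\sqrt\Lambda$. In the first case the first two terms of \eqref{inner} sum to at least $Y^2/2-Y^2/4$. In the second they sum to at least $b^2$. Both bounds are at least $Y^2/\Lambda$, so $\langle g(u),h\rangle\ge Y^2/(2\Lambda)$. On the other hand, \eqref{dual} and \eqref{cons} give
\[
|g(u)|_\F\le2\Lambda\|h\|_\F+\sqrt2\Lambda\|z'\|_2+\beta/\sqrt\eta\le(5\Lambda+\eta^{-1/2})Y .
\]
Thus $\langle\bar g(u),h\rangle\ge2\gamma Y\ge\gamma\|h\|_\F$, which proves \eqref{angle}.

\emph{Step 2.} We show that $\Psi\le\|\cdot\|_\F^2\le4\Psi$, and that $\Psi$ is $\theta/4$-strongly convex with respect to $\|\cdot\|_\F$. The first inequality holds because $\pi_i^\theta\le1$ and positive points are dense in $P$. For the second, $\pi'=(\pi+\one/M)/2\in P$ satisfies $\pi_i^{1-\theta}\le2\pi_i'M^\theta\le4\pi_i'$.

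Put $a=1-\theta$. Along a direction $(\dot v,\dot\pi)$, the second derivative of $\pi_i^{-a}\|v[i]\|_2^2$ is
\[
\pi_i^{-a}\Big(2\|\dot v[i]\|_2^2-4a\langle v[i],\dot v[i]\rangle\frac{\dot\pi_i}{\pi_i}+a(1+a)\|v[i]\|_2^2\frac{\dot\pi_i^2}{\pi_i^2}\Big).
\]
Minimizing over $\dot\pi_i$ shows that this is at least
\[
\Big(2-\frac{4a}{1+a}\Big)\pi_i^{-a}\|\dot v[i]\|_2^2\ge\theta\pi_i^{-a}\|\dot v[i]\|_2^2 .
\]
The sum over $i$ is at least $\theta\Psi(\dot v)\ge\frac\theta4\|\dot v\|_\F^2$. Integrate along the segment between two pairs $(v,\pi)$ and $(v',\pi')$, and take the infimum over $\pi,\pi'$. This gives the strong convexity.

\emph{Step 3.} We use the regret bound for following the regularized leader \cite[Theorem 2.11]{SS}. If the regularizer $\mathcal R$ is $c$-strongly convex on a convex set and the $J$ convex losses are $1$-Lipschitz in the same norm, then the regret against a point $v^*$ of the set is at most $\mathcal R(v^*)-\min\mathcal R+J/c$.

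Let $e_m=\|x^{(m)}-x[T]\|_\F$ and $\mathcal E=4\Lambda\|z'\|_2/\gamma$. If $e_m\le R_m$, take $v^*=x[T]-x^{(m)}$ to obtain
\[
\sum_{l=1}^J\langle\bar g(x^{(m)}+v_l),v_l-v^*\rangle\le\lambda_mR_m^2+\frac{4J}{\lambda_m\theta}=4R_m\sqrt{J/\theta}.
\]
With \eqref{angle} and convexity of the norm, this gives $e_{m+1}\le R_m/4+\mathcal E$. In all cases $e_{m+1}\le e_m+R_m$, and $e_0\le R_0$.

Suppose $j$ is the first index with $e_{j+1}>R_{j+1}$. Then $R_j<4\mathcal E$, and $e_m\le R_j/4+\mathcal E+R_j<6\mathcal E$ for all $m>j$. Hence $e_m\le\max\{R_m,6\mathcal E\}$ for every $m$. It remains to note that $\|z'\|_2\le\|z\|_2+\sqrt2\|x[T^c]\|_\F$ and $\|x^{(m)}-x\|_2\le e_m+\|x[T^c]\|_\F$.
\end{proof}

In Theorem \ref{thm:sharp}(b) one may take $R=t\sqrt M$, so $R/\varepsilon$ is independent of $M$. At any fixed value of this ratio, $O(\log M)$ products give error $O(\varepsilon)$ for every prior and every signal with admissible support when $\delta<\delta_t^*$. When $\delta>\delta_t^*$, the same guarantee costs every deterministic algorithm $\Omega(M)$ products.

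\section{Conclusion}\label{sec6}

Weighted $\ell_2/\ell_1$ minimization with self-consistent weights can use any family of prior supports, and it needs the block RIP only on unions of $t$ of them. The best bound valid for all priors is $(1+\delta)/(1-\delta)<t^t/(t-1)^{t-1}$, both for convex penalties chosen from the current estimate and for deterministic algorithms using $o(M)$ matrix--vector products. The bound of Chen and Ge also remains sufficient when it is restricted to supports covered by boundedly many admissible ones.

Sharpness is asserted only for these two classes of decoders and for the worst prior. Particular priors allow larger constants, and exhaustive search over $\F$ succeeds whenever $\delta_2^\F<1$. We do not know whether Theorem \ref{thm:sharp}(b) extends to randomized algorithms.

\end{document}
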